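# Port-Hamiltonian interacting particle systems: conditions for flocking on the particle level and spreading on the mean-field level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider particles driven by bounded potential forces and by velocity alignment with a bounded weight $\psi>0$. Daun, Happ, Jacob and Totzeck proved convergence of the gradient of the Hamiltonian for $\inf\psi>0$. They conjectured that second moments then remain bounded for every radial potential $U(|x|)$ that is attractive at long range. For finitely many particles, nonincreasing $\psi$ and piecewise analytic $U$ of this type, we prove that every solution converges to an equilibrium if and only if $\int^\infty(\psi+U')=\infty$. For uniformly continuous binary forces bounded by a multiple of $\psi$, we show that the total force tends to zero without the assumption $\inf\psi>0$. On the mean-field level we disprove the conjecture with a regularized Morse potential and constant $\psi$. Under the hypotheses of the conjecture, if $\psi$ is constant or the dimension is one, second moments are $O(t^{2/3})$, this exponent is optimal, and they are bounded for each finite number of particles.

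**AMS classification:** 34D05, 35B40, 82C22, 93A16.

**Keywords:** Port-Hamiltonian systems, Cucker–Smale model, Morse potential, mean-field limit, long-time behaviour

## 1 Introduction

This article strengthens the stability theorems of Jacob and Totzeck [1], as corrected in the erratum [2], and decides the conjecture posed in [2]. The particle system is

$$
\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j=1}^N\psi(|x_i-x_j|)(v_j-v_i)-\frac1N\sum_{j=1}^N\nabla\mathcal V(x_i-x_j), \tag{1.1}
$$

with $x_i,v_i\in\mathbb R^d$ and $N\ge2$. Its mean-field counterpart, recalled in Section 2, evolves compactly supported probability measures $f_t$ on $\mathbb R^d\times\mathbb R^d$. We always use the frame in which the center of mass and the mean velocity vanish. The following hypotheses are in force throughout.

**Standing assumption.** The potential $\mathcal V\in C^1(\mathbb R^d)$ is bounded from below, and $\nabla\mathcal V$ is odd, bounded and locally Lipschitz. The weight $\psi\colon[0,\infty)\to(0,\infty)$ is bounded and locally Lipschitz.

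We write

$$
\underline\psi=\inf\psi,\qquad \overline\psi=\sup\psi,\qquad \psi_*(s)=\min_{[0,s]}\psi,\qquad M(t)=\int|x|^2\,\mathrm df_t .
$$

We call $\mathcal V$ *long-range attractive* if $\mathcal V(x)=U(|x|)$ and $U'\ge0$ on $[r_0,\infty)$ for some $r_0\geq0$.

For $\underline\psi>0$, Theorem 1.3 of [2] shows that the velocities tend to zero in $L^2$, and so do the forces if $\nabla\mathcal V$ is uniformly continuous. Convergence to the set of equilibria is obtained in [2, Theorem 1.5] under an additional virial inequality. That inequality fails for the Morse potential with short-range repulsion [2, Example 3.8]. Conjecture 1.6 of [2] asserts that $\sup_tM(t)<\infty$ whenever $\underline\psi>0$ and $\mathcal V$ is long-range attractive.

Our first theorem needs neither $\underline\psi>0$ nor the virial inequality, and it gives convergence to a single equilibrium. We call $U$ *piecewise analytic* if every interval $[0,b]$ is a finite union of compact intervals, on each of which $U$ agrees with a function that is real analytic near that interval.

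**Theorem 1.1** (flocking, particle level). *Let $\mathcal V$ be long-range attractive with $U$ piecewise analytic.*

1. *Suppose that*
$$
\int_{r_0}^\infty\big(\psi_*(s)+U'(s)\big)\,\mathrm ds=\infty. \tag{1.2}
$$
*Then for every solution of (1.1) there are $C,\alpha>0$ and points $x_i^\infty$ such that, for all $i$ and $t\ge0$,*
$$
\sum_j\nabla\mathcal V(x_i^\infty-x_j^\infty)=0,\qquad |x_i(t)-x_i^\infty|+|v_i(t)|\le C(1+t)^{-\alpha}.
$$
2. *If $\int_{r_0}^\infty(\psi+U')<\infty$, then for every $N\ge2$ there is a solution with $|v_1-v_2|\ge1$ at all times.*

*For nonincreasing $\psi$, condition (1.2) is therefore necessary and sufficient.*

The second theorem uses no radial symmetry, attraction or analyticity.

**Theorem 1.2** (gradient of the Hamiltonian, decaying weights). *Suppose that $|\nabla\mathcal V(x)|\le\kappa\,\psi(|x|)$ for some $\kappa>0$ and all $x$.*

1. *If $\nabla\mathcal V$ is uniformly continuous, then every mean-field or particle solution satisfies*
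$$
\int\Big|\int\nabla\mathcal V(x-x')\,\mathrm df_t(x',v')\Big|^2\mathrm df_t(x,v)\to0\qquad(t\to\infty).
$$
2. *If $\int_0^\infty\psi_*=\infty$, then every solution of (1.1) satisfies $v_i(t)\to0$ for all $i$.*

The bound on $\nabla\mathcal V$ and the integral condition hold automatically if $\underline\psi>0$. Thus Theorem 1.2 extends the force statement of [2, Theorem 1.3] on both levels and its velocity statement on the particle level.

The last two theorems concern the conjecture.

**Theorem 1.3** (growth of second moments). *Let $\mathcal V$ be long-range attractive and $\underline\psi>0$. Then every mean-field solution satisfies $M(t)\le C(1+t)^{3/4}$. If $\psi$ is constant or $d=1$, then*

$$
M(t)\le C(1+t)^{2/3},
$$

*and in these two cases every solution of (1.1) also satisfies*

$$
\sup_{t\ge0}M(t)^{1/2}\le C+2r_0N\,\overline\psi/\underline\psi .
$$

*Here $C$ depends only on $\mathcal V$, $r_0$, $\psi$ and an upper bound for $\int(|x|^2+|v|^2)\,\mathrm df_0$.*

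**Theorem 1.4** (counterexample, mean-field level). *Let $\psi\equiv\gamma>0$ and $1\le n\le d$. Consider the regularized Morse potential*

$$
\mathcal V(x)=C_re^{-|x|^2/\ell_r}-C_ae^{-|x|^2/\ell_a},\qquad C_r,C_a>0,\quad \ell_a>\ell_r>0, \tag{1.3}
$$

*and assume $C_r\ell_r^{n/2}>C_a\ell_a^{n/2}$. Let $f_0=\rho_0\otimes\delta_0$, where $\rho_0$ is the uniform distribution on $[-h_0/2,h_0/2]^n\times\{0\}^{d-n}$. If $h_0$ is sufficiently large, then there is $c>0$ such that*

$$
M(t)\ge c\Big(\frac t{\log t}\Big)^{\frac2{n+2}}\quad\text{for large }t,\qquad \limsup_{t\to\infty}\,t^{-\frac2{n+2}}M(t)>0 .
$$

*Moreover, the mass in every spatial ball tends to zero.*

The potential (1.3) is long-range attractive, so Conjecture 1.6 of [2] is false in every dimension. The case $n=1$ shows that the exponent $2/3$ in Theorem 1.3 cannot be lowered.

We now place these results in the literature. For $\mathcal V=0$, condition (1.2) is the flocking condition of Ha and Liu [3]. Cao, Motsch, Reamy and Theisen [4] proved flocking for confining potentials, so the main new case in Theorem 1.1 is that of bounded $U$. Attractive potentials and two-particle systems with repulsion are treated in [5, 6]. The hydrodynamic model with convex or Coulomb–quadratic potentials is treated in [7]. Tadmor [8] describes the general problem with attraction, alignment and repulsion as mostly open. For first-order gradient flows, Chen [9] proved boundedness of finite systems with strong repulsion and fading attraction, and Balagué, Carrillo and Yao [10] proved mean-field confinement when $sU'(s)\to\infty$.

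The proofs draw on several known ideas. The use of the Łojasiewicz inequality for damped second-order systems is due to Haraux and Jendoubi [11]. Their theorem assumes a bounded trajectory, as does the recent convergence result [12] for attraction and repulsion. We obtain the inequality along possibly unbounded trajectories and deduce boundedness from it by the argument of [3].

Theorems 1.2(2) and 1.3 use a multiplier that is constant on clusters, in the spirit of Graf's vector field in scattering theory [13]. We construct it by sum-of-norms clustering, studied for general measures by Dunlap and Mourrat [14], and prove an estimate for it that is independent of $N$ and $d$.

Spreading at the porous medium rate was predicted for first-order Morse swarms by Leverentz, Topaz and Bernoff [15], using asymptotics and simulations. Our proof of Theorem 1.4 combines an entropy estimate of the kind used by Lions and Mas-Gallic [16] with a Riccati equation, as in critical threshold theory [17].

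Section 2 fixes the notation, Section 3 contains the proofs and an example, and Section 4 lists the cases left open.

## 2 The model and notation

We treat both levels through their characteristics. On the mean-field level, let $(\Omega,\mu)=(\operatorname{supp}f_0,f_0)$ and let $X_0,V_0$ be the coordinate maps. On the particle level, let $\mu$ be uniform on $\Omega=\{1,\dots,N\}$, with $X_t(i)=x_i(t)$ and $V_t(i)=v_i(t)$. The equations are

$$
\dot X=V,\qquad \dot V=-LV+F, \tag{2.1}
$$

where

$$
(LY)(a)=\int\psi(|X(a)-X(b)|)\,(Y(a)-Y(b))\,\mathrm d\mu(b),\qquad F(a)=-\int\nabla\mathcal V(X(a)-X(b))\,\mathrm d\mu(b).
$$

On $C(\Omega;\mathbb R^{2d})$ the right-hand side is locally Lipschitz and grows at most linearly. Hence (2.1) has a unique global solution. The mean-field solution is $f_t=(X_t,V_t)_\#\mu$; see [2, Section 2]. By our choice of frame, $X_t$ and $V_t$ have mean zero.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu;\mathbb R^d)$, so $M(t)=\|X_t\|^2$. Double integrals are taken with respect to $\mu\otimes\mu$, and a prime on a function of the label indicates evaluation at the second label. Symmetrization gives

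$$
\begin{aligned}
\langle Y,LZ\rangle&=\frac12\iint\psi(|X-X'|)\,(Y-Y')\cdot(Z-Z'),\\
\langle Y,F\rangle&=-\frac12\iint\nabla\mathcal V(X-X')\cdot(Y-Y').
\end{aligned} \tag{2.2}
$$

In particular, $L$ is self-adjoint and $0\le L\le\overline\psi$. The Hamiltonian, the potential energy and the dissipation are

$$
\mathcal H=\frac12\|V\|^2+W,\qquad W=\frac12\iint\mathcal V(X-X'),\qquad D=\langle V,LV\rangle .
$$

Since $\dot W=-\langle V,F\rangle$ and $W$ is bounded from below, we have the following.

**Proposition 2.1** (energy balance, cf. [1, Theorem 4.1]). *We have $\dot{\mathcal H}=-D$. Consequently $\mathcal H$ decreases to a finite limit $\mathcal H_\infty$, the norm $\|V_t\|$ is bounded, and $D\in L^1(0,\infty)$. Moreover,*

$$
D\ge\psi_*(\operatorname{diam}X_t(\Omega))\,\|V_t\|^2\ge\underline\psi\,\|V_t\|^2 .
$$

We put $\operatorname{sgn}x=x/|x|$ for $x\neq0$ and $\operatorname{sgn}0=0$. This map is monotone, being a selection of the subdifferential of the Euclidean norm. Positive constants $c,C$ may change from line to line.

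## 3 Proofs of the new results

We begin with a bound on time averages of the force. Let $\eta(s)=6s(1-s)$ and $\sigma(t)=(\int_t^{t+1}\|V\|^2)^{1/2}$. Integration by parts in (2.1) gives

$$
\int_0^1\eta(s)F_{t+s}\,\mathrm ds=\int_0^1\big(\eta(s)(LV)_{t+s}-\dot\eta(s)V_{t+s}\big)\,\mathrm ds. \tag{3.1}
$$

From this identity and from $\dot X=V$ we obtain

$$
\Big\|\int_0^1\eta(s)F_{t+s}\,\mathrm ds\Big\|\le C\sigma(t),\qquad \sup_{0\le s\le1}\|X_{t+s}-X_t\|\le\sigma(t). \tag{3.2}
$$

The next statement is a special case of [18, Theorem 3.1]. It is trivial at noncritical points.

**Proposition 3.1** (Łojasiewicz inequality). *Let $g\in C^1(\mathbb R^m)$ be subanalytic and $y\in\mathbb R^m$. There are $\theta\in(\frac12,1)$ and $C>0$ such that $|g-g(y)|^\theta\le C|\nabla g|$ near $y$.*

If $U$ is piecewise analytic, this applies to every finite sum of terms $U(|x_i-x_j|)$. Indeed, on bounded boxes such a sum is built from finitely many restricted analytic functions by semialgebraic operations.

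**Lemma 3.2.** *Let $\mathcal V$ be long-range attractive with $U$ piecewise analytic. For a solution of (1.1), set $e_n=\mathcal H(n)-\mathcal H_\infty$ and $\sigma_n=\sigma(n)$. Then there is $\theta\in(\frac12,1)$ such that $e_n^\theta\le\sigma_n$ for all large $n\in\mathbb N$.*

*Proof.* Suppose not. Then there are $n_k\to\infty$ with

$$
\varepsilon_k:=\sigma_{n_k}<e_{n_k}^{1-1/k}.
$$

In particular $e_{n_k}>0$ and $\varepsilon_k\to0$. Since $e_{n_k}\to0$, we reach a contradiction by proving $e_{n_k}^\theta\le C\varepsilon_k$ along a subsequence, for some fixed $\theta<1$.

Pass to a subsequence along which each difference $x_i(n_k)-x_j(n_k)$ either converges or tends to infinity in norm. By (3.2), the same holds uniformly on $I_k=[n_k,n_k+1]$. Convergence of the difference is an equivalence relation on the indices, and we call its classes clusters. Split

$$
W=W^{\rm in}+W^{\rm ex},\qquad F=F^{\rm in}+F^{\rm ex}
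$$

into the contributions of pairs within one cluster and of pairs in different clusters. Then $F^{\rm in}(i)=-N\nabla_{x_i}W^{\rm in}$.

*Step 1: the internal forces are small.* Select one particle in each cluster $A$, and let $p_A$ be its position at time $n_k$. Define

$$
\xi_i=\sum_B\operatorname{sgn}(p_A-p_B)\qquad(i\in A),
$$

where $B$ runs over all clusters. Then $|\xi_i|\le N$, and $\xi$ is constant on clusters. For $i\in A$ and $j\in\tilde A\ne A$ we have

$$
(\xi_i-\xi_j)\cdot\operatorname{sgn}(p_A-p_{\tilde A})\ge2 .
$$

Indeed, every $B$ contributes a nonnegative term by monotonicity, and $B=A$ and $B=\tilde A$ each contribute $1$.

The difference $\operatorname{sgn}(x_i-x_j)-\operatorname{sgn}(p_A-p_{\tilde A})$ tends to zero uniformly on $I_k$. For large $k$ we therefore have, on $I_k$,

$$
(\xi_i-\xi_j)\cdot\operatorname{sgn}(x_i-x_j)\ge1,\qquad U'(|x_i-x_j|)\ge0 .
$$

Now (2.2) gives

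$$
-\langle\xi,F\rangle\ge\frac1{N^2}\sum_{\substack{i<j\\ \text{different clusters}}}U'(|x_i-x_j|)\ge c\|F^{\rm ex}\|\qquad\text{on }I_k .
$$

Averaging with the weight $\eta$ and using (3.2), we obtain successively

$$
\int_0^1\eta(s)\|F^{\rm ex}_{n_k+s}\|\,\mathrm ds\le C\varepsilon_k,\qquad \Big\|\int_0^1\eta(s)F^{\rm in}_{n_k+s}\,\mathrm ds\Big\|\le C\varepsilon_k .
$$

Distances within clusters are bounded and $\nabla\mathcal V$ is locally Lipschitz. Hence $F^{\rm in}$ varies by at most $C\varepsilon_k$ on $I_k$. Since $\int_0^1\eta=1$, it follows that $\|F^{\rm in}\|\le C\varepsilon_k$ on $I_k$.

*Step 2: the external energy lies below its limit.* Choose $t_k\in I_k$ with $\|V_{t_k}\|\le\varepsilon_k$, and put $y_i^k=x_i(t_k)-p_A$ for $i\in A$. Then $y^k$ converges to some $y$. The function $W^{\rm in}$ and its gradient take the same values at $y^k$ and at $x(t_k)$.

Since $\mathcal H(t_k)\to\mathcal H_\infty$, the numbers $W^{\rm ex}(x(t_k))$ converge to $\mathcal H_\infty-W^{\rm in}(y)$. For large $k$ they do not exceed this limit, because all distances involved tend to infinity and $U$ is nondecreasing on $[r_0,\infty)$. Using $D\le\overline\psi\|V\|^2$, Proposition 3.1 at $y$, and Step 1, we conclude that

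$$
e_{n_k}\le\overline\psi\,\varepsilon_k^2+\mathcal H(t_k)-\mathcal H_\infty\le C\varepsilon_k^2+W^{\rm in}(y^k)-W^{\rm in}(y)\le C\varepsilon_k^{1/\theta}.\qquad\square
$$

*Proof of Theorem 1.1.* (1) If $e_n=0$ for some $n$, then $V=0$ from time $n$ on and the solution is stationary. So assume $e_n>0$ for all $n$.

Let $d_n$ be the largest diameter of the configuration during $[n,n+1]$. Proposition 2.1 gives $e_n-e_{n+1}\ge\psi_*(d_n)\sigma_n^2$. By concavity and Lemma 3.2, for large $n$,

$$
e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge(1-\theta)e_n^{-\theta}(e_n-e_{n+1})\ge(1-\theta)\psi_*(d_n)\sigma_n . \tag{3.3}
$$

Thus $\sum_n\psi_*(d_n)\sigma_n<\infty$.

We claim that $(d_n)$ is bounded. If $\int_{r_0}^\infty U'=\infty$, then $U(s)\to\infty$ and the claim follows from $W\le\mathcal H(0)$. Otherwise $\int_0^\infty\psi_*=\infty$ by (1.2). In this case define

$$
s_n=\max_{i,j}|x_i(0)-x_j(0)|+2\sqrt N\sum_{k<n}\sigma_k .
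$$

Then $d_n\le s_{n+1}$, and the increments $s_{n+1}-s_n$ are bounded by some $b$. Since $\psi_*$ is nonincreasing,

$$
\int_{s_0}^{\sup_n s_n}\psi_*(s+b)\,\mathrm ds\le\sum_n\psi_*(s_{n+1})(s_{n+1}-s_n)\le2\sqrt N\sum_n\psi_*(d_n)\sigma_n<\infty .
$$

Hence $(s_n)$ is bounded, and the claim follows.

We now have $\psi_*(d_n)\ge c$, so $e_n-e_{n+1}\ge ce_n^{2\theta}$ for large $n$. By convexity, $e_{n+1}^{1-2\theta}-e_n^{1-2\theta}\ge c$, and therefore $e_n\le Cn^{-1/(2\theta-1)}$. Summing (3.3) yields

$$
\int_t^\infty\|V\|\le C(1+t)^{-\alpha},\qquad\alpha=\frac{1-\theta}{2\theta-1}.
$$

So $x(t)$ converges at this rate to some $x^\infty$. By (3.2), the force vanishes at $x^\infty$, and local Lipschitz continuity gives $\|F_t\|\le C(1+t)^{-\alpha}$. Finally, by (2.1),

$$
\|V_t\|\le\int_t^{t+1}\big(\|V\|+\|\dot V\|\big)\le C(1+t)^{-\alpha}.
$$

(2) Let particles $2,\dots,N$ coincide, and let particle $1$ move away from them along a line. Their distance $y$ solves $\ddot y=-\psi(y)\dot y-U'(y)$. Choose $y(0)>r_0$ and

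$$
\dot y(0)=2+\int_{y(0)}^\infty(\psi+U').
$$

As long as $\dot y\ge1$, we have $\ddot y\ge-(\psi(y)+U'(y))\dot y$, which integrates to $\dot y\ge2$. By continuity, $\dot y\ge2$ at all times. $\square$

The next two proofs rely on a map that merges nearby values of a function.

**Notation 3.3.** Let $K\subset L^2(\mu;\mathbb R^d)$ consist of the functions $a\mapsto\int s_{ab}\,\mathrm d\mu(b)$, where $s\colon\Omega^2\to\mathbb R^d$ is measurable, $|s_{ab}|\le1$ and $s_{ab}=-s_{ba}$. The set $K$ is convex and contains $0$. It is closed, being the image of a weakly compact set under a bounded linear map. For $\lambda>0$ define

$$
T_\lambda G=G-\operatorname{proj}_{\lambda K}G .
$$

By the standard properties of projections onto closed convex sets, $T_\lambda$ is $1$-Lipschitz and is the gradient of $G\mapsto\frac12\|T_\lambda G\|^2$. Also,

$$
\|T_\lambda G\|\le\|G\|,\qquad\|G-T_\lambda G\|\le\lambda . \tag{3.4}
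$$

**Lemma 3.4.** *Let $Y=T_\lambda G$. Then, almost everywhere,*

$$
(G-G')\cdot(Y-Y')\ge|Y-Y'|^2,\qquad\text{and hence}\qquad|Y-Y'|\le|G-G'|. \tag{3.5}
$$

*Moreover, for almost every $a$ and every $\delta\ge0$,*

$$
\mu\{b:\ Y_b\ne Y_a,\ |G_a-G_b|\le\delta\}\le\frac{2\delta}\lambda . \tag{3.6}
$$

*In particular, on the particle level $Y_i=Y_j$ whenever $|G_i-G_j|<\lambda/(2N)$.*

*Proof.* Write $G_a=Y_a+\lambda\int s_{ac}\,\mathrm d\mu(c)$ with $s$ as in Notation 3.3. The projection $G-Y$ maximizes $\langle Y,\cdot\rangle$ over $\lambda K$, and

$$
\langle Y,G-Y\rangle=\frac\lambda2\iint(Y_a-Y_b)\cdot s_{ab}.
$$

Therefore $s_{ab}=\operatorname{sgn}(Y_a-Y_b)$ for almost every pair with $Y_a\ne Y_b$. After changing $s$ and $G$ on null sets, we may assume that these relations hold everywhere. Then $s_{ab}$ is always a subgradient of the norm at $Y_a-Y_b$.

Fix $a$. For $Y_b\ne Y_a$, put $k_{bc}=(s_{ac}-s_{bc})\cdot s_{ab}$. Monotonicity of the subdifferential gives $k_{bc}\ge0$, and

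$$
(G_a-G_b)\cdot s_{ab}=|Y_a-Y_b|+\lambda\int k_{bc}\,\mathrm d\mu(c). \tag{3.7}
$$

This proves (3.5).

Let $S$ be the set in (3.6). We claim that

$$
k_{bc}+k_{cb}\ge1+s_{ab}\cdot s_{ac}\qquad(b,c\in S).
$$

If $Y_b=Y_c$, both sides equal $2$. Otherwise $Y_a,Y_b,Y_c$ are the distinct vertices of a possibly flat triangle, with angles $\vartheta_a,\vartheta_b,\vartheta_c$. The left-hand side is $2\cos\vartheta_a+\cos\vartheta_b+\cos\vartheta_c$, and the right-hand side is $1+\cos\vartheta_a$. The claim then follows from

$$
\cos\vartheta_a+\cos\vartheta_b+\cos\vartheta_c=1+4\sin\frac{\vartheta_a}2\sin\frac{\vartheta_b}2\sin\frac{\vartheta_c}2\ge1 .
$$

We integrate the claim over $S\times S$ and use (3.7):

$$
\mu(S)^2+\Big|\int_Ss_{ab}\,\mathrm d\mu(b)\Big|^2\le2\iint_{S\times S}k_{bc}\le\frac{2\delta}\lambda\,\mu(S).
$$

This gives (3.6). On the particle level, a set of measure less than $1/N$ is empty. $\square$

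*Proof of Theorem 1.2.* (1) Put $\Delta(t)=(\int_t^{t+1}D)^{1/2}$, which tends to zero. We first show that

$$
\omega(t):=\sup_{0\le s\le1}\|F_{t+s}-F_t\|\to0 .
$$

For a pair of labels, let $y=X-X'$ and $q=\int_t^{t+1}\psi(|y|)|\dot y|$. The Cauchy–Schwarz inequality gives $\iint q\le C\Delta(t)$. Given $\varepsilon>0$, choose $\delta>0$ such that $|\nabla\mathcal V(x)-\nabla\mathcal V(z)|<\varepsilon$ whenever $|x-z|<\delta$.

Suppose that two values of $\nabla\mathcal V(y)$ on $[t,t+1]$ differ by more than $4\varepsilon$. One of them has norm greater than $2\varepsilon$. Follow the path from this value towards the other until $\nabla\mathcal V(y)$ has first changed by $\varepsilon$. This part of the path $y$ has length at least $\delta$, and along it $\kappa\psi\ge|\nabla\mathcal V|\ge\varepsilon$. Thus $q\ge\varepsilon\delta/\kappa$.

By Markov's inequality, the measure of such pairs tends to zero. Since $\nabla\mathcal V$ is bounded, $\limsup\omega(t)\le4\varepsilon$. Hence $\omega(t)\to0$.

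Next, $\|LV\|^2\le\overline\psi D$, and (2.2) together with the hypothesis gives $|\langle F,V\rangle|\le C\sqrt D$. Take the scalar product of (3.1) with $F_t$. As $\|F\|$ and $\|V\|$ are bounded, we may exchange $F_t$ and $F_{t+s}$ at a cost $C\omega(t)$. This yields

$$
\|F_t\|^2\le C\big(\omega(t)+\Delta(t)\big)\to0 .
$$

(2) We apply Lemma 3.4 to the velocities. For $Y=T_\lambda V$ it gives

$$
|Y_i-Y_j|\le\min\Big\{|v_i-v_j|,\ \frac{2N}\lambda|v_i-v_j|^2\Big\}.
$$

By (2.2) and the hypothesis,

$$
\Big|\frac{\mathrm d}{\mathrm dt}\frac12\|Y\|^2\Big|=|\langle Y,F-LV\rangle|\le\Big(1+\frac{2N\kappa}\lambda\Big)D .
$$

Hence $\|T_\lambda V_t\|$ converges for every $\lambda>0$. By (3.4), these functions of $t$ approximate $\|V_t\|$ uniformly as $\lambda\to0$. So $\|V_t\|$ converges too.

The velocities are bounded, so the diameter is at most $C(1+t)$. Proposition 2.1 then gives

$$
\int_0^\infty\psi_*(C(1+t))\,\|V_t\|^2\,\mathrm dt<\infty .
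$$

Since $\int_0^\infty\psi_*=\infty$, the limit of $\|V_t\|$ is zero. $\square$

*Proof of Theorem 1.3.* We modify the virial functional of [2, Proposition 3.6] by means of $T_\lambda$. All constants below are independent of $\lambda$. By Proposition 2.1,

$$
\sup_t\|V_t\|^2+\int_0^\infty\|V\|^2\le C .
$$

*Step 1: the force term.* Suppose that $G-G'=g\,(X-X')$, where the scalar $g\in(0,\bar g]$ may depend on the pair. Let $Y=T_\lambda G$ and $\delta=\bar gr_0$.

By (3.5), $(X-X')\cdot(Y-Y')\ge0$. Pairs with $|X-X'|\ge r_0$ therefore contribute nonpositively to $\langle Y,F\rangle$ in (2.2). The remaining pairs satisfy $|Y-Y'|\le|G-G'|\le\delta$. By (3.6), those among them with $Y\ne Y'$ have measure at most $2\delta/\lambda$. Thus

$$
\langle Y,F\rangle\le\frac b\lambda,\qquad b=\|\nabla\mathcal V\|_\infty\delta^2 . \tag{3.8}
$$

On the particle level we may take $b=0$ if $\lambda>2\delta N$.

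*Step 2: constant $\psi$ or $d=1$.* If $\psi\equiv\gamma$, set $G=\gamma X$. If $d=1$, use the familiar primitive of the alignment term (see, e.g., [7]):

$$
G(a)=\int\Theta(X(a)-X(c))\,\mathrm d\mu(c),\qquad\Theta(x)=\int_0^x\psi(|s|)\,\mathrm ds .
$$

In both cases $\dot G=LV$, the function $G$ has mean zero, and $G-G'=g\,(X-X')$ with $g\in[\underline\psi,\overline\psi]$. In particular, $\underline\psi\|X\|\le\|G\|\le\overline\psi\|X\|$.

The curve $Y_t=T_\lambda G_t$ is Lipschitz in $L^2$, with $\|\dot Y\|\le\overline\psi\|V\|$ for almost every $t$. For $Q=\langle Y,V\rangle+\frac12\|Y\|^2$ the alignment terms cancel:

$$
\dot Q=\langle\dot Y,V\rangle+\langle Y,F-LV\rangle+\langle Y,LV\rangle\le\overline\psi\|V\|^2+\frac b\lambda .
$$

By (3.4) we have $Q(0)\le C$, so $Q(t)\le C+bt/\lambda$. Since $Q\ge\frac14\|Y\|^2-\|V\|^2$,

$$
\underline\psi\|X_t\|\le\lambda+\|Y_t\|\le\lambda+C+2\sqrt{bt/\lambda}.
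$$

For a given $t$, the choice $\lambda=(1+t)^{1/3}$ proves $M(t)\le C(1+t)^{2/3}$. On the particle level, take $b=0$ and let $\lambda$ decrease to $2\overline\psi r_0N$.

*Step 3: the general case.* Let $Y=T_\lambda X$, $\Psi(s)=\int_0^su\psi(u)\,\mathrm du$ and

$$
Q=\langle Y,V\rangle+\frac12\iint\Psi(|X-X'|).
$$

By (2.2), (3.4) and (3.8) with $\bar g=1$,

$$
\dot Q=\langle\dot Y,V\rangle+\langle Y,F\rangle+\langle X-Y,LV\rangle\le\|V\|^2+\frac b\lambda+\lambda\overline\psi\|V\|.
$$

Therefore

$$
\frac{\underline\psi}2\|X_t\|^2-C\|X_t\|\le Q(t)\le C\Big(1+\frac t\lambda+\lambda\sqrt t\Big).
$$

The choice $\lambda=(1+t)^{1/4}$ completes the proof. $\square$

We turn to the counterexample. Since $\nabla\mathcal V(x)$ is parallel to $x$, a solution in $\mathbb R^n$ is also a solution in $\mathbb R^n\times\{0\}^{d-n}$. We may therefore assume $d=n$. Then $\mathcal V(x)=\int e^{ik\cdot x}w(k)\,\mathrm dk$, where

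$$
w(k)=(4\pi)^{-n/2}\Big(C_r\ell_r^{n/2}e^{-\ell_r|k|^2/4}-C_a\ell_a^{n/2}e^{-\ell_a|k|^2/4}\Big).
$$

The hypotheses of Theorem 1.4 imply $w>0$ everywhere. For a probability measure $\rho$, put $\hat\rho(k)=\int e^{-ik\cdot x}\,\mathrm d\rho$ and $\phi=\mathcal V*\rho$. We use the quantities

$$
W=\frac12\int\phi\,\mathrm d\rho=\frac12\int w|\hat\rho|^2\,\mathrm dk,\qquad I=-\int\operatorname{tr}\nabla^2\phi\,\mathrm d\rho=\int|k|^2w|\hat\rho|^2\,\mathrm dk .
$$

Matrices carry the Frobenius norm.

**Lemma 3.5.** *There is a constant $C$, independent of $\rho$, such that*

1. *$\rho(E)^2\le Ch^nW$ for every axis-parallel cube $E$ of side $h\ge1$;*
2. *$\|\nabla^2\phi\|_\infty\le CW^{1/2}$ and $\int|\nabla^2\phi|^2\,\mathrm d\rho\le CW^{1/2}I$;*
3. *$W^{1+2/n}\le CI$.*

*Proof.* (1) The Fejér kernel

$$
\prod_{j=1}^n\Big(\frac{\sin(x_j/(2h))}{x_j/(2h)}\Big)^2=h^n\int e^{ik\cdot x}\prod_{j=1}^n(1-h|k_j|)_+\,\mathrm dk
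$$

is nonnegative, and it is at least $2^{-n}$ on $[-h,h]^n$. Evaluating it at $x-x'$ and integrating against $\rho\otimes\rho$ gives

$$
2^{-n}\rho(E)^2\le h^n\int_{[-1,1]^n}|\hat\rho|^2\le Ch^nW .
$$

(2) The first bound follows from $|\nabla^2\phi|\le\int|k|^2w|\hat\rho|$ and the Cauchy–Schwarz inequality. For the second, tile $\mathbb R^n$ by unit cubes $E$. Part (1), the embedding $H^n(E)\subset L^\infty(E)$ and Plancherel's theorem give

$$
\int|\nabla^2\phi|^2\,\mathrm d\rho\le CW^{1/2}\sum_E\sup_E|\nabla^2\phi|^2\le CW^{1/2}\int(1+|k|^2)^n|k|^4w^2|\hat\rho|^2 .
$$

The last integral is at most $CI$, because $(1+|k|^2)^n|k|^2w$ is bounded.

(3) As in the proof of Nash's inequality, split the integral at $|k|=R$ to obtain $2W\le CR^n+R^{-2}I$. Now take $R=I^{1/(n+2)}$. $\square$

*Proof of Theorem 1.4.* Let $\rho_t$ be the spatial marginal of $f_t$, with associated quantities $\phi_t$, $W(t)$ and $I(t)$. The initial velocities vanish and $\int|\hat\rho_0|^2=(2\pi/h_0)^n$. Hence

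$$
0\le W(t)\le\mathcal H(t)\le W(0)\le Ch_0^{-n}.
$$

By Lemma 3.5(2), for all sufficiently large $h_0\ge1$ and all $t\geq0$,

$$
\|\nabla^2\phi_t\|_\infty\le\frac{\gamma^2}8,\qquad\int|\nabla^2\phi_t|^2\,\mathrm d\rho_t\le\frac{\gamma^2}4I(t). \tag{3.9}
$$

Fix such an $h_0$. From now on, constants may depend on it.

*Step 1: characteristics do not cross.* For every $y\in\mathbb R^n$, let $X_t(y)$ solve

$$
\ddot X=-\gamma\dot X-\nabla\phi_t(X),\qquad X_0=y,\quad\dot X_0=0 .
$$

Then $\rho_t=(X_t)_\#\rho_0$. Set $J=\nabla_yX$ and $B=-\nabla^2\phi_t(X)$, so that $\ddot J+\gamma\dot J=BJ$. As long as $J$ is invertible, $P=\dot JJ^{-1}$ satisfies

$$
\dot P=-\gamma P-P^2+B,\qquad P_0=0,\qquad\frac{\mathrm d}{\mathrm dt}\log\det J=\operatorname{tr}P . \tag{3.10}
$$

It follows that

$$
\frac12\frac{\mathrm d}{\mathrm dt}|P|^2\le-\gamma|P|^2+|P|^3+|P||B|. \tag{3.11}
$$

By (3.9), the right-hand side is negative when $|P|=\gamma/4$. Thus $|P|\le\gamma/4$, and by (3.10) the determinant of $J$ never vanishes.

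Since $\nabla\phi_t$ is uniformly bounded, $X_t-\mathrm{id}$ is bounded for each $t$. So $X_t$ is a proper local diffeomorphism of $\mathbb R^n$. By Hadamard's theorem, it is a diffeomorphism.

*Step 2: an entropy estimate.* Since $|P|\le\gamma/4$, the right-hand side of (3.11) is at most $-\frac\gamma2|P|^2+\frac1\gamma|B|^2$. Hence

$$
\int_0^t|P|^2\le\frac2{\gamma^2}\int_0^t|B|^2 .
$$

Taking the trace in (3.10) and using $\operatorname{tr}(P^2)\le|P|^2$, we obtain

$$
\int_0^t\operatorname{tr}B\le\operatorname{tr}P_t+\gamma\log\det J_t+\frac2{\gamma^2}\int_0^t|B|^2 .
$$

Integrate this against $\rho_0$. The left-hand side becomes $\int_0^tI$, and by (3.9) the last term is at most half of that. Therefore

$$
\frac12\int_0^tI\le C+\gamma\int\log\det J_t\,\mathrm d\rho_0 .
$$

For $\tau>0$, Jensen's inequality and the change of variables $x=X_t(y)$ give

$$
\int\log\det J_t\,\mathrm d\rho_0-\frac{M(t)}\tau\le\log\int e^{-|X_t|^2/\tau}\det J_t\,\mathrm d\rho_0\le\frac n2\log(\pi\tau).
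$$

Since $\|V_t\|$ is bounded, $M(t)\le C(1+t)^2$. Choosing $\tau=(1+t)^2$, we arrive at

$$
\int_0^tI\le C\log(2+t). \tag{3.12}
$$

*Step 3: spreading.* Lemma 3.5(3) and the boundedness of $\|V\|$ imply $\mathcal H^{1+2/n}\le C(\|V\|^2+I)$. The function $\mathcal H$ is nonincreasing and $\|V\|^2$ is integrable. So (3.12) yields

$$
W(t)\le\mathcal H(t)\le C\Big(\frac{\log(2+t)}t\Big)^{\frac n{n+2}}. \tag{3.13}
$$

By Lemma 3.5(1), the mass in every ball tends to zero.

By Chebyshev's inequality, the centered cube of side $h(t)=1+4M(t)^{1/2}$ has mass at least $3/4$. Parts (1) and (3) of Lemma 3.5 therefore give

$$
W(t)\ge c\,h(t)^{-n},\qquad I(t)\ge c\,h(t)^{-(n+2)}.
$$

The first inequality and (3.13) prove the lower bound on $M(t)$. If $M(t)=o(t^{2/(n+2)})$, the second inequality would give $tI(t)\to\infty$, contradicting (3.12). $\square$

We close this section by applying the results to the standard model.

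**Example 3.6.** Combine the Morse potential (1.3) with the Cucker–Smale weight $\psi(s)=\gamma(1+s^2)^{-\beta}$, $\beta\ge0$; compare [1, Example 3.9]. Here $U$ is bounded and analytic. By Theorem 1.1, for each $N\ge2$, every solution converges to an equilibrium if and only if $\beta\le1/2$.

The simulation in [2, Figure 1] uses $d=2$, $\psi\equiv1/2$, $C_r=10$, $\ell_a=5$ and $C_a=\ell_r=1$. Theorem 1.1 proves that such particle trajectories converge, as observed there. The same parameters satisfy the hypothesis of Theorem 1.4 for $n=1$ and $n=2$. Hence a uniform distribution at rest on a large segment or square spreads without bound.

## 4 Conclusion and outlook

Long-range attraction acts differently on the two levels. For piecewise analytic potentials satisfying (1.2), every finite system settles into an equilibrium. The mean-field solution for the same potential and weight may nevertheless disperse completely.

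Three questions remain open:

- whether the particle version of the conjecture holds in general when $d\ge2$, $\psi$ is nonconstant and $U$ is not piecewise analytic;
- whether the exponent $3/4$ in Theorem 1.3 can be lowered to $2/3$ for nonconstant $\psi$ and $d\ge2$;
- whether Theorem 1.2(2) extends to the mean-field level.
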